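# Dithered Three-Level Gradient Descent for Distributed Nonconvex Optimization: Convergence in Probability to Deep and Global Minimizers

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Yoshida, Hayashi, and Takai studied a distributed gradient method that reaches first-order stationarity with three-level messages. We show that messages of the same size suffice to reach minimizers. Their algorithm is changed in two places: the quantizer uses a shared dither, and each agent compares the decoded values with its own unquantized estimate. We assume bounded Lipschitz gradients, a coercive total cost whose gradient stays away from zero at infinity, doubly stochastic weights on a strongly connected digraph, and a small gain. For a suitable zoom-in schedule, the quantizers never saturate, and the estimates converge in probability to the set of local minimizers of depth at least $c$, where $c$ is an explicit function of the parameters. The failure probability decays polynomially. If $c$ exceeds the critical depth of the cost, this set consists of the global minimizers. If $c$ is below the critical depth, the agents are trapped in a nonglobal well with positive probability. No convexity, Polyak–Łojasiewicz, or nondegeneracy condition is used.

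**key words:** *multiagent system, distributed nonconvex optimization, quantization, global optimization, simulated annealing*

## 1. Introduction

Agents that minimize a sum of private costs over a digital network can exchange only finitely many bits per iteration. A standard response is to quantize the innovation of each estimate on a shrinking scale, as Yi and Hong did for convex problems [2]. Yoshida, Hayashi, and Takai [1] applied this zoom-in technique to nonconvex costs. Their main theorem states that, in the absence of saturation, the gradient of the total cost at the average estimate vanishes along a subsequence. With Lipschitz Hessians it vanishes along the whole sequence. They also give parameter conditions for three-level quantizers and leave global convergence for future work.

Other finite-level results supply rates. Wang et al. [3] obtain the stationarity rate $O(T^{-1/2})$ after $T$ iterations, or $O(T^{-2/3})$ if one uncompressed round is allowed. Global optimality is proved in [3]–[5] under the Polyak–Łojasiewicz condition, which excludes nonglobal critical points by assumption. Bo and Wang [6] use a stochastic quantizer to avoid saddle points, but a second-order guarantee does not exclude poor local minimizers.

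Annealing does exclude them. Hajek [7] characterized its success on finite sets through the depths of local minima, and Holley, Kusuoka, and Stroock [8] treated diffusions. Centralized gradient recursions with injected Gaussian noise are analyzed in [9], [10]. The closest distributed result is that of Swenson et al. [11], which uses real-valued messages, injected Gaussian noise, step-sizes of order $1/k$, and a sufficiently large noise constant. Using the quantization error itself as the noise has been proposed for centralized global search [12] and for federated Langevin sampling [13].

This paper strengthens the conclusion of [1] from critical points to deep or global minimizers, with three-level messages. Let $\delta$ and $\alpha_0$ be the exponent and coefficient of the step-size, $H$ the coefficient of the zoom-in parameter, and $d$ the gain. The outcome is governed by
$$
c=\frac{(1-\delta)d^2H^2}{24\alpha_0}.
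$$
Under Assumptions 1–5 below, Theorem 1 shows that the estimates converge in probability to the set of local minimizers of depth at least $c$. This excludes all saddle points, including degenerate ones. When $c$ exceeds the critical depth $D^*$, it excludes all nonglobal minimizers as well. Theorem 2 shows that, for every cost satisfying the assumptions, global convergence fails when $c<D^*$. To our knowledge, no earlier distributed gradient method with a finite-level quantizer has been shown to find global minimizers of general costs in this class.

The stronger conclusion has a price. Compared with [1], we need a condition on the cost at infinity, shared randomness, a slightly different update, and a zoom-in parameter that is not square summable. The estimates converge in probability rather than surely, although each agent can compute from them an output that converges almost surely.

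The proofs borrow Schuchman's dither identity [14], the Komlós–Major–Tusnády approximation [15], coupling by change of measure [16], and the conversion of local errors into a relative entropy bound in the spirit of Altschuler and Chewi [17]. The estimate along paths in Lemma 6 is a local form of an idea in [8].

Section 2 describes the problem and the algorithm. Section 3 contains the analysis, Section 4 works out an example, and Section 5 concludes.

## 2. Problem Formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm, and $B(x,s)$ for the open ball with center $x$ and radius $s$. Logarithms are natural.

### 2.1 Nonconvex Optimization

The agents $i\in\mathcal V=\{1,\dots,n\}$ solve
$$
\underset{w\in\mathbb R^p}{\text{minimize}}\quad F(w)=\sum_{i=1}^n f_i(w). \tag{1}
$$

**Assumption 1:** Each $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|\le C_g$ on $\mathbb R^p$.

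**Assumption 2:** $F(w)\to\infty$ as $\|w\|\to\infty$, and $\liminf_{\|w\|\to\infty}\|\nabla F(w)\|>0$.

Assumption 1 is the one made in [1]. It makes $F$ Lipschitz with constant $G=nC_g$. Assumption 2 ensures that $F$ attains its minimum and has a compact set of critical points.

**Assumption 3:** The weight matrix $A=[a_{ij}]$ is doubly stochastic with positive diagonal, and its directed graph is strongly connected.

Symmetry is not required. Assumption 3 implies $\lambda:=1-\|A-\frac1n\mathbf 1\mathbf 1^\top\|\in(0,1]$.

Following [7], we measure a local minimizer by the climb needed to leave it.

**Definition 1:** The *depth* of $x\in\mathbb R^p$ is
$$
D(x)=\inf_{\pi}\ \max_{0\le t\le1}F(\pi(t))-F(x),
$$
where $\pi$ ranges over the continuous paths with $\pi(0)=x$ and $F(\pi(1))<F(x)$. Global minimizers have depth $\infty$. We set
$$
\mathcal S_c=\{x: D(x)\ge c\},\qquad D^*=\sup\{D(x):F(x)>\min F\}.
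$$

Thus $\mathcal S_c=\arg\min F$ whenever $c>D^*$.

### 2.2 Distributed Quantized Algorithm

The quantizer $Q$ maps each entry of a vector to a nearest element of $\{-1,0,1\}$. All agents start at a common point $w_i[0]=w_i^Q[-1]=w_0$, which is arbitrary. At iteration $k$, agent $i$ broadcasts
$$
y_i[k]=Q\!\left(\frac{w_i[k]-w_i^Q[k-1]}{h[k]}+\xi_i[k]\right), \tag{2}
$$
where $h[k]$ is the zoom-in parameter and $\xi_i[k]$ is the dither. The sender and its receivers decode
$$
w_i^Q[k]=w_i^Q[k-1]+h[k]\,(y_i[k]-\xi_i[k]). \tag{3}
$$
The estimate is then updated by
$$
w_i[k+1]=w_i[k]-d\sum_{j=1}^n a_{ij}\big(w_i[k]-w_j^Q[k]\big)-\alpha[k]\nabla f_i(w_i[k]). \tag{4}
$$
The algorithm of [1] has no dither and has $w_i^Q[k]$ in place of $w_i[k]$ inside the sum. A coupling of the form (4) with dithered messages appears in the consensus algorithm of Kar and Moura [18].

**Assumption 4:** The entries of the vectors $\xi_i[k]$ are independent and uniform on $(-1/2,1/2)$. Agent $i$ and its receivers know $\xi_i[k]$.

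The dither does not depend on the costs, so it can be agreed on in advance.

**Assumption 5:** The gain satisfies $0<d\le\lambda/(12\sqrt n)$, and
$$
\alpha[k]=\frac{\alpha_0}{(k+k_0)^{\delta}},\qquad
h[k]=\frac{H}{(k+k_0)^{\delta/2}\sqrt{\log(k+k_0)}},
$$
where $\alpha_0,H>0$ and $1/2<\delta<1$. The offset $k_0\ge2$ is chosen so that, for all $k\ge0$,
$$
C_g\alpha[k]\le \tfrac12 d\,h[k],\qquad h[k+1]\ge(1-\tfrac12 d\lambda)\,h[k]. \tag{5}
$$

Every sufficiently large $k_0$ satisfies (5). Hence the constant
$$
c=\frac{(1-\delta)d^2H^2}{24\alpha_0} \tag{6}
$$
can be given any positive value.

## 3. Convergence Analysis

Assumptions 1–5 are in force throughout this section, and we normalize $\min F=0$. Let $\bar w[k]=\frac1n\sum_iw_i[k]$, and let $\mathcal F_k$ be the $\sigma$-field generated by the dithers before iteration $k$. The letter $C$ denotes deterministic constants that may depend on the data and on quantities fixed beforehand. These constants, and the thresholds implicit in "large $k$," do not depend on the sample path or on any time index.

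The first lemma rules out saturation and identifies the law of the quantization error $e_i[k]=(w_i^Q[k]-w_i[k])/h[k]$.

**Lemma 1:** For all $i$ and $k$,
$$
\|w_i[k]-w_i^Q[k-1]\|_\infty\le h[k],\qquad
\|w_i[k]-\bar w[k]\|_\infty\le\frac{2\sqrt n}{\lambda}h[k]. \tag{7}
$$
The $np$ entries of $e_1[k],\dots,e_n[k]$ are uniform on $[-1/2,1/2]$, and they are independent of each other and of $\mathcal F_k$.

*Proof:* Suppose that the first bound in (7) holds at time $k$. Each entry of $e_i[k]$ then has the form $Q(t+\xi)-(t+\xi)$, where $t$ is $\mathcal F_k$-measurable and $|t|\le1$. Since $|t+\xi|<3/2$, the quantizer returns a nearest integer. The entry is therefore a representative of $-(t+\xi)$ modulo 1 in $[-1/2,1/2]$, which gives the stated law [14].

We prove (7) by induction. Fix a coordinate, and collect its values in $w_i[k]$, $e_i[k]$, and $\nabla f_i(w_i[k])$ into vectors $x_k,e_k,g_k\in\mathbb R^n$. By (4),
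$$
x_{k+1}=(1-d)x_k+dAx_k+d\,h[k]Ae_k-\alpha[k]g_k. \tag{8}
$$
Let $\omega_k=\|(I-\frac1n\mathbf1\mathbf1^\top)x_k\|$. Assume the first bound in (7) and $\omega_k\le2\sqrt n\,h[k]/\lambda$, both of which hold at $k=0$. Then $\|e_k\|_\infty\le1/2$, and (5) gives
$$
\omega_{k+1}\le(1-d\lambda)\omega_k+\sqrt n\,d\,h[k]
\le\frac{2\sqrt n}{\lambda}\Big(1-\frac{d\lambda}2\Big)h[k]
\le\frac{2\sqrt n}{\lambda}h[k+1].
$$
Moreover,
$$
\|x_{k+1}-x_k-h[k]e_k\|_\infty\le 2d\omega_k+\Big(d+\frac12\Big)h[k]\le\frac{11}{12}h[k]\le h[k+1].
$$
This completes the induction. □

Define
$$
\eta_k=\frac{\alpha[k]}n,\qquad
\theta_k=\frac{d^2h[k]^2}{24\alpha[k]}=\frac{c}{(1-\delta)\log(k+k_0)},\qquad
\zeta[k]=\sqrt{\frac{12}n}\sum_{i=1}^ne_i[k].
$$
Averaging (8) over the agents yields
$$
\bar w[k+1]=\bar w[k]-\eta_k\big(\nabla F(\bar w[k])+r[k]\big)+\sqrt{2\eta_k\theta_k}\,\zeta[k], \tag{9}
$$
where $r[k]=\sum_i(\nabla f_i(w_i[k])-\nabla f_i(\bar w[k]))$ is $\mathcal F_k$-measurable and $\|r[k]\|\le Ch[k]$. The entries of the vectors $\zeta[k]$ are i.i.d. and bounded, with mean 0 and variance 1. Since $\sinh(t)/t\le e^{t^2/6}$,
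$$
\mathbb E\exp(u^\top\zeta[k])\le\exp(\|u\|^2/2)\qquad(u\in\mathbb R^p). \tag{10}
$$
Thus $\theta_k$ acts as a temperature. Because $\eta_k+h[k]\le C\theta_k$, the descent lemma gives
$$
F(\bar w[k+1])\le F(\bar w[k])-\eta_k\|\nabla F(\bar w[k])\|^2
+\sqrt{2\eta_k\theta_k}\,\nabla F(\bar w[k])^\top\zeta[k]+C\eta_k\theta_k. \tag{11}
$$

The next lemma collects the geometric facts about depth that we need.

**Lemma 2:**

(i) Every point of positive depth is a local minimizer, and $D^*<\infty$. The set $\mathcal S_c$ is nonempty and compact, and $F$ takes finitely many values on it.

(ii) $c_-:=\sup_{x\notin\mathcal S_c}D(x)<c$.

(iii) For every $b'<c$ and $\rho>0$ there is $\varepsilon>0$ with the following property. If $z$ is joined to some $x\in\mathcal S_c$ by a path on which $F\le F(x)+b'$, and $F(z)\le F(x)+\varepsilon$, then $\operatorname{dist}(z,\mathcal S_c)<\rho$.

*Proof:* A point with lower points arbitrarily close to it has depth 0. Points of positive depth are therefore local minimizers and lie in the compact critical set. Joining them to a global minimizer by segments shows that $D^*<\infty$.

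A path admissible for $x$ in Definition 1, preceded by a short segment, is admissible for every point near $x$. Hence $D$ is upper semicontinuous, and $\mathcal S_c\supset\arg\min F$ is compact. Concatenating paths also gives the following fact.

$(*)$ If $z$ is joined to $x\in\mathcal S_c$ by a path on which $F<F(x)+c$, then $F(z)\ge F(x)$, and equality implies $z\in\mathcal S_c$.

By $(*)$, two points of $\mathcal S_c$ at distance less than $c/G$ have the same value. This proves (i).

Let $z\notin\mathcal S_c$ be at distance less than $c/(4G)$ from some $x\in\mathcal S_c$. Then $(*)$ gives $F(z)>F(x)$, and the segment from $z$ to $x$ shows that $D(z)\le c/4$. Every other point of positive depth outside $\mathcal S_c$ is a critical point at distance at least $c/(4G)$ from $\mathcal S_c$. Such critical points form a compact set. If it is nonempty, $D$ attains a maximum on it, and this maximum is less than $c$. This proves (ii).

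If (iii) fails, take counterexamples $(x_m,z_m)$ with $\varepsilon\to0$. By coercivity, a subsequence converges to $(x,z)$ with $x\in\mathcal S_c$, $F(z)\le F(x)$, and $\operatorname{dist}(z,\mathcal S_c)\ge\rho$. For large $m$, adding two short segments to the $m$th path joins $z$ to $x$ inside $\{F<F(x)+c\}$. This contradicts $(*)$. □

By Assumption 2, there are $\ell_0$ and $g_0>0$ such that $\|\nabla F\|\ge g_0$ on $\{F>\ell_0\}$. This confines the average.

**Lemma 3:** There is $\ell\ge\ell_0+D^*$ such that $\mathbb P(F(\bar w[k])>\ell)\le k^{-3}$ for all large $k$.

*Proof:* By (11), there is $k_1\ge1$ such that $l\ge k_1$ and $F(\bar w[l])>\ell_0$ imply
$$
F(\bar w[l+1])\le F(\bar w[l])-\tfrac12g_0^2\eta_l+m_l.
$$
Here $m_l=\sqrt{2\eta_l\theta_l}\,\nabla F(\bar w[l])^\top\zeta[l]$ is a martingale difference with $m_l^2\le C\eta_l\theta_l$.

Suppose that $F(\bar w[k])>\ell$. Let $j\ge k_1$ be the least index such that $F(\bar w[l])>\ell_0$ for all $j\le l\le k$. The steps are bounded, so $F(\bar w[j])\le C_0$ for a constant $C_0$ independent of $\ell$. Taking $\ell>C_0$ forces $j<k$ and
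$$
\sum_{l=j}^{k-1}m_l\ge\ell-C_0+\tfrac12g_0^2t,\qquad t=\sum_{l=j}^{k-1}\eta_l.
$$
For a fixed $j$, Azuma's inequality bounds the probability of this event by
$$
\exp\!\Big(-\frac{(\ell-C_0+g_0^2t/2)^2}{C\theta_jt}\Big)\le\exp\!\Big(-\frac{\ell-C_0+t}{C'\theta_j}\Big),
$$
with constants independent of $\ell$. For $j\ge k/2$, this is at most $k^{-4}$ when $\ell$ is large. For $j<k/2$, we have $t\ge k^{1-\delta}/C$, so the same bound holds for large $k$. Summing over $j$ proves the lemma. □

Lemma 3 lets us replace $F$ by a bounded function. Choose a smooth nondecreasing $\varphi$ with $\varphi(t)=t$ for $t\le\ell+c$ and with $\varphi$ constant for $t\ge\ell+c+1$. Take a cube whose interior contains $\{F\le\ell+c+1\}$, and extend $\varphi\circ F$ periodically from this cube to a function $U$ on $\mathbb R^p$. Let $\mathbb T$ be the associated torus. Then $U\ge0$ is bounded, and $\nabla U$ is bounded and Lipschitz.

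Given a starting time $k_*$, set $v[k_*]=\bar w[k_*]$ and
$$
v[k+1]=v[k]-\eta_k\big(\nabla U(v[k])+r[k]\big)+\sqrt{2\eta_k\theta_k}\,\zeta[k]\qquad(k\ge k_*), \tag{12}
$$
with the same $r[k]$ and $\zeta[k]$ as in (9). The processes $v$ and $\bar w$ agree as long as they stay in $\{F\le\ell\}$. Inequality (11) also holds for $U$ and $v$.

We observe $v$ over $J$ blocks of $N$ iterations. A triple of positive integers $(k,N,J)$ with $k\ge k_*$ is called *admissible* if
$$
JN\le k,\qquad 1\le N\eta_l\le3\quad(k\le l\le k+JN).
$$
Then $(k+jN,N,J')$ is admissible whenever $j\ge0$, $J'\ge1$, and $j+J'\le J$. We write
$$
X_j=v[k+jN],\qquad \beta_j=1/\theta_{k+jN},\qquad \beta=\beta_0.
$$
The following facts will be used repeatedly:
$$
0\le\beta_j-\beta\le C,\qquad e^{\beta t}=(k+k_0)^{(1-\delta)t/c}\quad(t\in\mathbb R). \tag{13}
$$
In Lemmas 4–6, probabilities and expectations are conditional on $\mathcal F_k$. Their conclusions hold for all admissible triples with $k$ large, uniformly in $k_*$.

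The next lemma compares the quantized algorithm with a reversible diffusion over polynomially many blocks.

**Lemma 4:** For every $\varepsilon>0$ there is $\gamma>0$ such that $(X_j)$ can be coupled with random points $Z_1,\dots,Z_J$ satisfying
$$
\mathbb P\Big(\max_{1\le j\le J}\|X_j-Z_j\|>k^{-\gamma}\Big)\le k^{-\gamma}. \tag{14}
$$
The projection of $Z_j$ to $\mathbb T$ has Lebesgue density $g_je^{-\beta_{j-1}U}$, where $g_j\in H^1(\mathbb T)$ and
$$
0\le g_j\le e^{\beta(U(X_0)+\varepsilon)},\qquad
\sum_{j=1}^J\int_{\mathbb T}\|\nabla g_j\|^2e^{-\beta U}\le e^{\beta(U(X_0)+\varepsilon)}. \tag{15}
$$

*Proof:* Let $P_j$ be the transition kernel, over the time $\tau_j=N\eta_{k+jN}\in[1,3]$, of the diffusion
$$
\mathrm dZ(t)=-\nabla U(Z(t))\,\mathrm dt+\sqrt{2/\beta_j}\,\mathrm d\mathsf B(t), \tag{16}
$$
where $\mathsf B$ is a standard Brownian motion.

*Step 1: one block.* We use the following theorem [15]. The partial sums $S_m$ of i.i.d. bounded real variables with mean 0 and variance 1 can be coupled with a standard Brownian motion $W$ so that
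$$
\mathbb P\Big(\max_{m\le N}|S_m-W(m)|>C\log N+t\Big)\le Ce^{-t/C}\qquad(t>0),
$$
where $C$ depends only on the common law.

Apply this to each coordinate of $\zeta$ in block $j$, independently for different blocks. The individual errors $e_i$ are then drawn from their conditional law given $\zeta$. By (8), the errors determine the trajectory, so its law is unchanged.

Put $\eta=\eta_{k+jN}$ and $\theta=1/\beta_j$. Solve (16) from $Z(0)=X_j$ with $\mathsf B(t)=\sqrt\eta\,W(t/\eta)$, and set $Y_{j+1}=Z(\tau_j)$. Given all earlier blocks, $Y_{j+1}$ has law $P_j(X_j,\cdot)$.

Let $\Delta_m=\|v[k+jN+m]-Z(m\eta)\|$. Subtracting the two equations gives
$$
\Delta_m\le C\eta\sum_{i<m}\Delta_i+\Xi\qquad(m\le N),
$$
where $\Xi$ is the sum of the following four errors, each maximized over $m\le N$.

- Freezing the coefficients of (12) changes them by a relative amount $O(N/k)$. By the boundedness of $\nabla U$ and Doob's inequality, the resulting error has second moment $O((N/k)^2)$.
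- The terms $r[l]$ contribute at most $Ch[k]$, and $h[k]^2=O(\eta)$.
- The error $\sqrt{2\eta\theta}\,(S_m-W(m))$ has second moment $O(\eta\log^2k)$.
- Replacing the drift integral by its Riemann sum costs at most $C\int_0^{\tau_j}\|Z(t)-Z(\eta\lfloor t/\eta\rfloor)\|\,\mathrm dt$, which has second moment $O(\eta)$.

Since $N\eta\le3$, Gronwall's inequality gives $\Delta_N\le C\Xi$. Using $J\le k/N$, we obtain
$$
\sum_{j=1}^J\mathbb E\|X_j-Y_j\|^2\le C\big(k^{\delta-1}+k^{1-2\delta}\log^2k\big)\le k^{-4\gamma}, \tag{17}
$$
provided that $4\gamma<\min\{1-\delta,2\delta-1\}$.

*Step 2: all blocks.* Let $Z$ solve (16) from $x$. The process $Z(t)+(1-t/\tau_j)(y-x)$ starts at $y$ and ends at $Z(\tau_j)$. It solves (16) with an additional adapted drift of norm at most $C\|x-y\|$. Girsanov's theorem and the data processing inequality therefore bound the relative entropy:
$$
\mathrm{KL}\big(P_j(x,\cdot)\,\|\,P_j(y,\cdot)\big)\le C\beta\|x-y\|^2. \tag{18}
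$$

Draw $Y_0$ independently and uniformly from $B(X_0,k^{-2\gamma})$. Let $(Z_j)_{j=0}^J$ be the Markov chain with the same initial law and with kernels $P_j$. Given $Y_0,\dots,Y_j$, the law of $Y_{j+1}$ is a mixture of the measures $P_j(X_j,\cdot)$. The chain rule and the convexity of relative entropy, together with (17) and (18), give
$$
\mathrm{KL}\big(\operatorname{Law}(Y_0,\dots,Y_J)\,\|\,\operatorname{Law}(Z_0,\dots,Z_J)\big)
\le C\beta\sum_{j=0}^{J-1}\mathbb E\|X_j-Y_j\|^2\le C\beta k^{-4\gamma}.
$$
By Pinsker's inequality, the two sequences can be coupled to coincide except with probability $C\sqrt\beta\,k^{-2\gamma}$. Markov's inequality and (17) now give (14).

*Step 3: densities.* On $\mathbb T$, let $\mu_j=e^{-\beta_jU}\mathrm dz$, and write $\|\cdot\|_j$ for the norm of $L^2(\mu_j)$. The semigroup of (16) is a self-adjoint Markov semigroup on this space, with Dirichlet form $\beta_j^{-1}\int\|\nabla g\|^2\mathrm d\mu_j$ on $H^1(\mathbb T)$; see [19].

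Let $u_j$ be the density of $Z_j$ with respect to $\mu_j$. Self-adjointness gives
$$
g_{j+1}=P_ju_j,\qquad u_{j+1}=e^{(\beta_{j+1}-\beta_j)U}g_{j+1}.
$$
Initially $u_0\le Ck^{2p\gamma}e^{\beta U(X_0)}$, and $P_j$ does not increase suprema. By (13), all $u_j$ and $g_j$ are therefore bounded by $R:=Ck^{2p\gamma}e^{\beta U(X_0)}$. They are probability densities, so $\|u_j\|_j^2\le R$ and $\|g_{j+1}\|_j^2\le R$.

The spectral theorem and the inequality $te^{-t}\le1-e^{-t}$ give
$$
\frac{2\tau_j}{\beta_j}\int\|\nabla g_{j+1}\|^2\mathrm d\mu_j
\le\|u_j\|_j^2-\|g_{j+1}\|_j^2
\le\|u_j\|_j^2-\|u_{j+1}\|_{j+1}^2+C(\beta_{j+1}-\beta_j)R.
$$
Summing over $j$ bounds the sum in (15) by $C\beta R$. By (13), both bounds in (15) follow once we also require $2p\gamma<(1-\delta)\varepsilon/c$. □

The first bound in (15) limits how far the process can climb.

**Lemma 5:** For every $\varepsilon>0$ there is $\gamma>0$ such that, with probability at least $1-k^{-\gamma}$,
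$$
U(X_J)\le U(X_0)+\varepsilon,\qquad
\max_{k\le l\le k+JN}U(v[l])\le U(X_0)+\frac{\log J}{\beta}+\varepsilon. \tag{19}
$$

*Proof:* Apply Lemma 4 with $\varepsilon/4$, and call the resulting exponent $\gamma'$. By (15), $\mathbb Ee^{\beta U(Z_j)}\le Ce^{\beta(U(X_0)+\varepsilon/4)}$. Outside the exceptional event in (14), we have $e^{\beta U(X_j)}\le2e^{\beta U(Z_j)}$. Hence, by Markov's inequality, the first bound in (19) and
$$
\sum_{j=0}^{J-1}e^{\beta U(X_j)}\le Je^{\beta(U(X_0)+\varepsilon/2)} \tag{20}
$$
both hold except with probability $k^{-\gamma'}+Ce^{-\beta\varepsilon/4}$.

For $l\ge k$ we have $\beta\theta_l\le1$, so (10) and (11) give
$$
\mathbb E\big[e^{\beta U(v[l+1])}\mid\mathcal F_l\big]\le e^{C\eta_l}e^{\beta U(v[l])}.
$$
Let $\Lambda=U(X_0)+\beta^{-1}\log J+\varepsilon$, and let $E_j$ be the event that $U(v[\cdot])$ exceeds $\Lambda$ in block $j$. The maximal inequality for nonnegative supermartingales gives
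$$
\mathbb P(E_j\mid\mathcal F_{k+jN})\le\pi_j:=C_1e^{\beta(U(X_j)-\Lambda)}.
$$
Put $\sigma=C_1e^{-\beta\varepsilon/2}$. The event $I_j=\{\pi_0+\dots+\pi_j\le\sigma\}$ belongs to $\mathcal F_{k+jN}$. Therefore
$$
\sum_j\mathbb P(E_j\cap I_j)\le\mathbb E\sum_j\pi_j\mathbf 1_{I_j}\le\sigma.
$$
Under (20), all the events $I_j$ occur. The total exceptional probability is thus at most a negative power of $k$, by (13). □

The second bound in (15) limits the time spent away from $\mathcal S_c$. For $s>0$, let
$$
\Gamma_s=\{z:F(z)\le\ell,\ \operatorname{dist}(z,\mathcal S_c)\ge s\}.
$$

**Lemma 6:** For every $b\in(c_-,c)$ and $s>0$ there is $\gamma>0$ such that
$$
\sum_{j=0}^J\mathbb P(X_j\in\Gamma_s)\le(J+e^{\beta b})\,k^{-\gamma}. \tag{21}
$$

*Proof:* Fix $x\in\Gamma_s$. Since $D(x)<b$, we can choose $\varepsilon>0$, $\varrho>0$, a point $x'$, and a polygonal path from $x$ to $x'$ with these properties:

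- $F(x')\le F(x)-3\varepsilon$ and $2G\varrho\le\varepsilon$.
- $F\le F(x)+b-6\varepsilon$ on the $2\varrho$-neighborhood $O$ of the path.

In particular, $U=F$ on $O$. Sliding a ball along the path and applying the Cauchy–Schwarz inequality shows that every $g\in H^1(\mathbb T)$ satisfies
$$
\int_{B(x,2\varrho)}g\le\int_{B(x',2\varrho)}g+C\Big(\int_O\|\nabla g\|^2\Big)^{1/2}. \tag{22}
$$

Suppose first that $X_0\in B(x,\varrho)$, and apply Lemma 4 with this $\varepsilon$. Since $g_je^{-\beta_{j-1}U}$ has integral 1,
$$
\int_{B(x',2\varrho)}g_j\le Ce^{\beta(F(x)-2\varepsilon)}.
$$
By (15) and $U(X_0)\le F(x)+\varepsilon$,
$$
\sum_{j=1}^J\int_O\|\nabla g_j\|^2\le e^{\beta(F(x)+b-6\varepsilon)}e^{\beta(F(x)+2\varepsilon)}=e^{\beta(2F(x)+b-4\varepsilon)}.
$$
Substitute these bounds in (22), and use $F\ge F(x)-\varepsilon$ on $B(x,2\varrho)$. This gives
$$
\sum_{j=1}^J\mathbb P\big(Z_j\in B(x,2\varrho)\big)
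\le e^{-\beta(F(x)-\varepsilon)}\sum_{j=1}^J\int_{B(x,2\varrho)}g_j
\le Ce^{-\beta\varepsilon}\big(J+\sqrt{Je^{\beta b}}\big).
$$
By (13) and (14), the expected number of indices $1\le j\le J$ with $X_j\in B(x,\varrho)$ is at most $(J+e^{\beta b})k^{-\gamma'}$ for some $\gamma'>0$.

For a general $X_0$, condition on the first index $j$ with $X_j\in B(x,\varrho)$. If $j<J$, apply the preceding estimate to the triple $(k+jN,N,J-j)$. The expected total number of visits is then at most $1+C(J+e^{\beta b})k^{-\gamma'}$. Finitely many such balls cover the compact set $\Gamma_s$. Since $e^{\beta b}$ grows as a positive power of $k$, decreasing the exponent gives (21). □

We can now prove the main result.

**Theorem 1:** Under Assumptions 1–5, the quantizers in (2)–(4) never saturate, and the consensus bound in (7) holds on every sample path. With $c$ given by (6), for every $\rho>0$ there is $\gamma>0$ such that
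$$
\mathbb P\Big(\max_{i\in\mathcal V}\operatorname{dist}(w_i[k],\mathcal S_c)>\rho\Big)\le k^{-\gamma} \tag{23}
$$
for all large $k$. Every point of $\mathcal S_c$ is a local minimizer of $F$. If $c>D^*$, then (23) holds with $\mathcal S_c=\arg\min F$.

*Proof:* By Lemmas 1 and 2, only (23) remains to be proved. Fix $c_-<b<b'<c$. Take $\varepsilon$ from Lemma 2(iii) for $b'$ and $\rho/2$, and decrease it so that $b+\varepsilon\le b'$. Put $s=\varepsilon/(4G)$.

For a large target time $m$, let
$$
N=\lceil2/\eta_m\rceil,\qquad J=\lceil e^{b/\theta_m}\rceil,\qquad k=k_*=m-JN.
$$
Then $JN=O(m^{\delta+(1-\delta)b/c})=o(m)$, so $(k,N,J)$ is admissible. Also $e^{\beta b}\le J$. Taking expectations in Lemma 6, we find a deterministic index $j<J$ with $\mathbb P(X_j\in\Gamma_s)\le2k^{-\gamma'}$, where $\gamma'>0$ does not depend on $m$.

Outside an event whose probability is at most a negative power of $m$, the following statements all hold.

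- $F(\bar w[l])\le\ell$ for all $l\ge k$, by Lemma 3. Hence $v=\bar w$.
- $X_j\notin\Gamma_s$. Hence $X_j$ is within distance $s$ of some $x\in\mathcal S_c$, and $F(X_j)\le F(x)+\varepsilon/4$.
- The bounds (19) hold for the triple $(k+jN,N,J-j)$ with $\varepsilon/4$ in place of $\varepsilon$.

Since $\theta_{k+jN}\log J=b+o(1)$, these statements give
$$
F(\bar w[m])\le F(x)+\frac\varepsilon2,\qquad
\max_{k+jN\le l\le m}F(\bar w[l])\le F(x)+b+\frac\varepsilon2+o(1).
$$
The steps of $\bar w$ tend to zero uniformly. Therefore $F\le F(x)+b'$ on the polygonal path through $x,\bar w[k+jN],\dots,\bar w[m]$. Lemma 2(iii) gives $\operatorname{dist}(\bar w[m],\mathcal S_c)<\rho/2$, and (7) completes the proof. □

The polynomial bound yields almost sure statements without further communication. Let agent $i$ select a half-open unit cube of the integer grid that contains the most of $w_i[1],\dots,w_i[k]$, counted with multiplicity. It then passes $k$ times to the most populated of the $2^p$ dyadic subcubes, and outputs the center $z_i[k]$ of the last cube.

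**Corollary 1:** Under Assumptions 1–5, the following hold almost surely for every agent $i$.

(i) For every $\rho>0$, the fraction of indices $l\le k$ with $\operatorname{dist}(w_i[l],\mathcal S_c)>\rho$ tends to 0.

(ii) $\operatorname{dist}(z_i[k],\mathcal S_c)\to0$. In particular, $\nabla F(z_i[k])\to0$, and if $c>D^*$, then $F(z_i[k])\to\min F$.

*Proof:* By (23), the series $\sum_{l\ge1}l^{-1}\mathbf 1\{\operatorname{dist}(w_i[l],\mathcal S_c)>\rho\}$ has finite expectation. Kronecker's lemma, applied for all rational $\rho$, gives (i).

By Lemmas 1 and 3 and the Borel–Cantelli lemma, the trajectory almost surely meets only a finite number $M$ of unit cubes. For fixed $m$, the selected cube of side $2^{-m}$ contains at least $2^{-pm}k/M$ estimates. By (i), for large $k$ one of them is within $\rho$ of $\mathcal S_c$. Hence $\limsup_k\operatorname{dist}(z_i[k],\mathcal S_c)\le\rho+\sqrt p\,2^{-m}$. Since $\rho$ and $m$ are arbitrary, (ii) follows. □

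The next theorem shows that the depth threshold in Theorem 1 is sharp.

**Theorem 2:** Suppose that Assumptions 1–5 hold and that $c<D(x)<\infty$. Let $\Omega$ be the connected component of $\{F<F(x)+D(x)\}$ that contains $x$. For every starting point $w_0$, with positive probability all estimates lie in $\Omega$ for all large $k$. Consequently, if $c<D^*$, the estimates do not converge in probability to $\arg\min F$.

*Proof:* By Definition 1, $F\ge F(x)>\min F$ on $\Omega$, so the second claim follows from the first. Since $F(x)+D(x)\le\ell$, the set $\Omega$ is also a component of $\{U<F(x)+D(x)\}$.

By Lemma 2(i), we can choose $\varepsilon>0$ such that $c+5\varepsilon<D(x)$ and $F$ takes no value in $(F(x),F(x)+3\varepsilon]$ on $\mathcal S_c$. Call a time $k$ *good* if $v[k]\in\Omega$ and $F(v[k])\le F(x)+\varepsilon$.

Let $k$ be large and good, and condition on $\mathcal F_k$. Take $N=\lceil2/\eta_k\rceil$ and $J=\lfloor k/N\rfloor$. This triple is admissible, and $\beta^{-1}\log J=c+o(1)$. By Lemma 6 with $s=\varepsilon/G$ and any $b\in(c_-,c)$, there is an $\mathcal F_k$-measurable index $j\in[J/2,J]$ for which $\mathbb P(X_j\in\Gamma_s\mid\mathcal F_k)$ is polynomially small. Apply Lemma 5 with the horizons $J$ and $j$. For some $\gamma>0$, with conditional probability at least $1-k^{-\gamma}$,
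$$
\max_{k\le l\le k+JN}U(v[l])\le F(x)+c+3\varepsilon,\qquad
U(X_j)\le F(x)+2\varepsilon,\qquad X_j\notin\Gamma_s. \tag{24}
$$
Because the steps are small, the first bound keeps $v$ in $\Omega$. The other two give a point $x'\in\mathcal S_c$ within $\varepsilon/G$ of $X_j$ with $F(x')\le F(x)+3\varepsilon$. The choice of $\varepsilon$ forces $F(x')\le F(x)$, so $F(X_j)\le F(x)+\varepsilon$. Hence the stopping time $k+jN\ge5k/4$ is good.

Iterate this argument from a good time $k_*$. The conditional probability that (24) ever fails is at most $\sum_{m\ge0}((5/4)^mk_*)^{-\gamma}$, which is below $1/2$ for large $k_*$. If it never fails, then $\bar w=v$ stays in $\Omega\cap\{F\le F(x)+c+3\varepsilon\}$. By (7), all estimates eventually stay in $\Omega$.

It remains to show that every large $k_*$ is good with positive probability. A suitable choice of the errors $e_i[k]\in[-1/2,1/2]^p$ moves the average by any prescribed vector of norm at most $d\,h[k]/2$, in addition to a gradient step of norm $o(h[k])$. Since $\sum_kh[k]=\infty$, for every large $k_*$ some choice of errors gives $\bar w[k_*]=x$. By (8), $\bar w[k_*]$ is a continuous function of finitely many errors, and by Lemma 1 their law has full support in the cube. Thus $k_*$ is good with positive probability. □

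Theorems 1 and 2 identify the trade-off between the step-size and the zoom-in parameter. Convergence in probability to the global minimizers holds if
$$
(1-\delta)d^2H^2>24\,\alpha_0D^*
$$
and fails if the reverse strict inequality holds. The network enters only through the restrictions on $d$ and $k_0$.

**Remark 1:** Some change to the algorithm of [1] is necessary. With identical costs and a common starting point, its coupling term vanishes and it reduces to ordinary gradient descent. If it starts at a critical point, it never moves, whatever the parameters are.

**Remark 2:** Theorem 1 is asymptotic. The exponent $\gamma$ and the time from which (23) holds depend on $\rho$ and on the problem, and they can be very unfavorable. We do not claim a faster stationarity rate than [3]. Global convergence in the boundary case $c=D^*$ is not decided here.

## 4. Illustrative Example

The threshold can be computed by hand in the following example. Let $p=1$, $n=2$, $a_{ij}=1/2$, and $f_1=f_2=F/2$. Here $F(0)=0$, and $F'(w)$ is $12w(w-1)(w-3)$ clipped to $[-30,30]$. Assumptions 1–3 hold with $C_g=15$ and $\lambda=1$.

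The clipping is inactive on $[0,3]$, where
$$
F(w)=3w^4-16w^3+18w^2.
$$
There is a local minimizer at $0$, a local maximizer at $1$ with $F(1)=5$, and a global minimizer at $3$ with $F(3)=-27$. Hence $D^*=5$. The point $w_0=0$ satisfies the second-order sufficient condition, and the algorithm of [1] stays there forever.

For (2)–(4), take $d=1/20$, $\delta=3/4$, $\alpha_0=10^{-4}$, and $k_0=25$. Assumption 5 holds for both $H=5$ and $H=4$.

- For $H=5$ we have $c\approx6.51>5$. Both estimates converge in probability to $3$, and both outputs $z_i[k]$ converge to $3$ almost surely.
- For $H=4$ we have $c\approx4.17<5$. The estimates converge in probability to $\{0,3\}$, and with positive probability they eventually remain in the well around $0$.

## 5. Conclusions

We analyzed a dithered three-level gradient method for smooth nonconvex costs with bounded gradients and a confinement condition. The zoom-in parameter sets an annealing temperature, and the estimates converge in probability to the set of local minimizers whose depth is at least an explicit constant. Global convergence holds when this constant exceeds the critical depth and fails when it is smaller. The boundary case, the best exponent in (23), and a version without shared randomness remain to be studied.

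## References

[1] J. Yoshida, N. Hayashi, and S. Takai, "Quantized gradient descent algorithm for distributed nonconvex optimization," IEICE Trans. Fundamentals, 2023, DOI: 10.1587/transfun.2023EAP1020.

[2] P. Yi and Y. Hong, "Quantized subgradient algorithm and data-rate analysis for distributed optimization," IEEE Trans. Control Netw. Syst., vol.1, no.4, pp.380–392, 2014.

[3] H. Wang, M. Liwang, Y. Hong, K.H. Johansson, and X. Yi, "Unified communication compression beyond global error bounds for distributed nonconvex optimization," arXiv:2604.10615, 2026.

[4] L. Xu, X. Yi, J. Sun, Y. Shi, K.H. Johansson, and T. Yang, "Quantized distributed nonconvex optimization algorithms with linear convergence under the Polyak–Łojasiewicz condition," arXiv:2207.08106.

[5] X. Yi, S. Zhang, T. Yang, T. Chai, and K.H. Johansson, "Communication compression for decentralized nonconvex optimization," arXiv:2201.03930, 2022.

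[6] Y. Bo and Y. Wang, "Quantization avoids saddle points in distributed optimization," Proc. Natl. Acad. Sci. USA, vol.121, no.17, 2024.

[7] B. Hajek, "Cooling schedules for optimal annealing," Math. Oper. Res., vol.13, no.2, pp.311–329, 1988.

[8] R.A. Holley, S. Kusuoka, and D.W. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," J. Funct. Anal., vol.83, no.2, pp.333–347, 1989.

[9] S.B. Gelfand and S.K. Mitter, "Recursive stochastic algorithms for global optimization in $\mathbb R^d$," SIAM J. Control Optim., vol.29, no.5, pp.999–1018, 1991.

[10] W. Tang, Y. Wu, and X.Y. Zhou, "Discrete-time simulated annealing: A convergence analysis via the Eyring–Kramers law," Numer. Algebra Control Optim., 2024.

[11] B. Swenson, S. Kar, H.V. Poor, and J.M.F. Moura, "Annealing for distributed global optimization," Proc. 58th IEEE Conference on Decision and Control, 2019.

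[12] J. Seok and C.S. Cho, "Quantization-based optimization: Alternative stochastic approximation of global optimization," arXiv preprint, 2022.

[13] M. Hegazy, R. Leluc, C.T. Li, and A. Dieuleveut, "Compression with exact error distribution for federated learning," Proc. AISTATS, 2024.

[14] L. Schuchman, "Dither signals and their effect on quantization noise," IEEE Trans. Commun. Technol., vol.12, no.4, pp.162–165, 1964.

[15] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. II," Z. Wahrsch. Verw. Gebiete, vol.34, pp.33–58, 1976.

[16] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below," Bull. Sci. Math., vol.130, no.3, pp.223–233, 2006.

[17] J.M. Altschuler and S. Chewi, "Shifted composition III: Local error framework for KL divergence," arXiv preprint, 2024.

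[18] S. Kar and J.M.F. Moura, "Distributed consensus algorithms in sensor networks: Quantized data and random link failures," IEEE Trans. Signal Process., vol.58, no.3, pp.1383–1400, 2010.

[19] M. Fukushima, Y. Oshima, and M. Takeda, Dirichlet Forms and Symmetric Markov Processes, 2nd ed., De Gruyter, 2011.
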